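# The Deterministic Complexity of Smooth Univariate Global Optimization with Imperfect Linear Lower Bounding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear lower bounding function (LLBF) underestimates a function on an interval and agrees with it at one end point. The best such line is called perfect. We ask how many LLBF's a deterministic algorithm needs, in the worst case, to find an $\epsilon$-global minimizer of a function on $[0,1]$ with a 1-Lipschitz derivative, when every slope may differ from the perfect one by a relative error of up to $\eta$. For small $\epsilon=2^{-L}$ and $\eta=2^{-d}$, $2\le d\le L$, the answer is $d^{\,\Theta(L/d)}$. Thus any fixed relative error forces a power of $1/\epsilon$, and a polylogarithmic number suffices exactly when $\eta$ is at most a positive power of $\epsilon$. We also show that a power of $1/\epsilon$ is needed if only left end points are matched, even when all the LLBF's are perfect.

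**Key words:** univariate global optimization, linear lower bounding functions, covering methods, worst-case complexity.

## 1. Introduction

Covering methods locate a global minimum by discarding subregions on which a lower bound is high enough. Bromberg and Chang [2] used linear lower bounding functions (LLBF's) for this purpose, and Wang and Chang [12] improved both the construction of LLBF's and the algorithm. Related bounds appear in the cord-slope form [7], in interval slope arithmetic [10] and in the kite enclosure [11].

Wang and Chang distinguish the *perfect* LLBF, which is the tangent of the convex envelope at an end point, from the *imperfect* ones that are cheaper to compute. Their algorithm treats imperfect left and right LLBF's as approximations of the two tangents, in the hope that even rough approximations lead to good points. They prove finite termination. This leaves a natural question: how much is lost by the approximation?

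The known complexity results do not answer it. For functions with a Lipschitz derivative, algorithms using values and derivatives at points need $\Theta(\epsilon^{-1/2})$ evaluations [8]. For bounds derived from a Lipschitz constant, the number of iterations is analyzed in [6]. An accurate LLBF, however, carries information about a whole interval. Nonlocal information has recently been studied in the form of exact or inexact minimization over a ball [1, 5], where the oracle supplies a good point. An LLBF supplies only a value and a slope. We know of no earlier complexity bound in terms of the accuracy of that slope.

In this paper we consider deterministic algorithms, functions on $[0,1]$ with a 1-Lipschitz derivative, and slopes with worst-case relative error $\eta$. For small $\epsilon$ and $\epsilon\le\eta\le1/4$, we show that the necessary and sufficient number of LLBF's is

$$\epsilon^{-\Theta\left(\log\log(1/\eta)\,/\,\log(1/\eta)\right)},\tag{1.1}$$

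with absolute constants and logarithms to base 2. We also show that both end points matter. With perfect left and right LLBF's, $O(\log^4(1/\epsilon))$ evaluations suffice, whereas perfect left LLBF's alone require a power of $1/\epsilon$.

Section 2 defines the model. Section 3 develops the algorithm, and Section 4 proves the lower bounds. They are compared in Section 5, and Section 6 discusses their scope.

## 2. Perfect and Imperfect Linear Lower Bounding Functions

Let $\mathcal F$ be the class of differentiable functions on $[0,1]$ with $|f'(x)-f'(y)|\le|x-y|$. Other intervals and Lipschitz constants are handled by scaling. We write $[a,b]$ for the closed interval with end points $a$ and $b$ *in either order*, and $(a,b]$ for $[a,b]\setminus\{a\}$. For $a\ne b$, define

$$\sigma(a,b)=\sup_{x\in(a,b]}\frac{f(a)-f(x)}{|x-a|}.\tag{2.1}$$

The function $l(x)=f(a)-s|x-a|$ is an LLBF over $[a,b]$ with matching point $a$ if and only if $s\ge\sigma(a,b)$. It is a left LLBF if $a<b$ and a right LLBF if $a>b$. It is *perfect* if $s=\sigma(a,b)$, and *$\eta$-accurate* if

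$$\sigma(a,b)\le s\le\sigma(a,b)+\eta\,|\sigma(a,b)|.\tag{2.2}$$

In one *evaluation*, an algorithm requests a pair $(a,b)$ and receives $f(a)$ and a number $s=s(a,b)$ satisfying (2.2). It has no other access to $f$. It must output an $\epsilon$-global minimizer, that is, a point $x$ with $f(x)\le\min f+\epsilon$.

Let $N(\epsilon,\eta)$ be the least number of evaluations with which a deterministic algorithm can do this for every $f\in\mathcal F$ and all answers allowed by (2.2). Since $N$ is monotone in each argument, we take

$$\epsilon=2^{-L},\qquad \eta=2^{-d},\tag{2.3}$$

where $L\ge1$ and $d\ge2$ are integers.

On an interval of length $w$, the function $f$ is at most $w^2/8$ below its smaller end value. A uniform grid therefore gives

$$N(\epsilon,\eta)\le\epsilon^{-1/2}+2.\tag{2.4}$$

## 3. A Recursive Covering Algorithm

### 3.1. ALGORITHM DEVELOPMENT

Throughout this section $d\ge12$. Call a point $x\in I$ *$\tau$-flat on* the interval $I$ if

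$$f(z)\ge f(x)-\tau|z-x|,\qquad\forall z\in I.\tag{3.1}$$

This is the condition in Ekeland's variational principle [4]. An $\epsilon$-flat point on $[0,1]$ is an $\epsilon$-global minimizer.

LEMMA 3.1. (i) *If $|I|\le\tau$, an end point of $I$ with the smaller function value is $\tau$-flat on $I$.*

(ii) *Suppose that $x$ divides $I$ into closed intervals $I'$ and $I''$ and is $\tau$-flat on $I'$. Then every point that is $\tau$-flat on $I''$ is $\tau$-flat on $I$.*

*Proof.* (i) We may assume that $|I|>0$ and that the left end value is the smaller. Then $f'\ge0$ somewhere in $I$, so $f'\ge-\tau$ throughout $I$.

(ii) Let $y$ be $\tau$-flat on $I''$ and let $z\in I'$. Then

$$f(z)\ge f(x)-\tau|z-x|\ge f(y)-\tau|x-y|-\tau|z-x|=f(y)-\tau|z-y|.\qquad\square$$

It is thus enough to have a procedure $\mathrm{CUT}(I,\tau)$ that returns a point $x\in I$ and an end point $e$ of $I$ such that

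$$|x-e|\ge|I|/3,\qquad\sigma(x,e)\le\tau.\tag{3.2}$$

**Algorithm 1: $\mathrm{FLAT}(I,\tau)$**

*Step 1.* If $|I|\le\tau$, return an end point of $I$ with the smaller function value.

*Step 2.* Get $(x,e)=\mathrm{CUT}(I,\tau)$. Replace $I$ by the interval between $x$ and the end point other than $e$, and go to Step 1.

To obtain (3.2), we first clear a segment in the middle of $I$ and then request LLBF's *across* it. A steep LLBF indicates a lower point on the other side. This point is at least a segment length away, so it is substantially lower. We jump there and look back. The idea of moving to a point of tangency is familiar from Dinkelbach's method [3, 9].

An imperfect LLBF does not locate the point of tangency. Bisection can, however, confine a suitable point to an interval of relative length about $\eta$, which we then search recursively.

To be specific, let $x,y,e$ lie in this order (from left to right or from right to left), and let $t>0$. Put $\tilde s(y)=2t$ and $\tilde s(e)=8t$. For $b$ strictly between $y$ and $e$, let $\tilde s(b)$ be the point of $[2t,8t]$ nearest to $s(x,b)$. Starting from $[y,e]$, bisect $d-2$ times, each time keeping a half over which $\tilde s$ increases most in the direction away from $x$. Denote the final interval by $B(x,y,e,t)$. Let $\lambda=1/48$.

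LEMMA 3.2. *Let $x,y,e$ lie in this order in an interval of length $w$. Assume that $|x-y|\ge\lambda w$, $\sigma(x,y)\le t$ and $s(x,e)>8t$. Then $B=B(x,y,e,t)$ has length at most $4\eta w$. If $0<t'\le\lambda t$ and $x'$ is $t'$-flat on $B$, then*

$$\sigma(x',x)\le t',\qquad f(x')\le f(x)-2\lambda tw.\tag{3.3}$$

*Proof.* Write $B=[b_1,b_2]$ with $b_1$ nearer to $x$, and let $p=\tilde s(b_1)$. Since $2^{-(d-2)}=4\eta$, the bisection gives $|B|\le4\eta w$ and $\tilde s(b_2)\ge p+24\eta t$. In particular, $p<8t$ and $\tilde s(b_2)>2t$. By (2.2) and the assumptions at $y$ and $e$,

$$\sigma(x,b_1)\le p,\qquad \sigma(x,b_2)\ge\frac{\tilde s(b_2)}{1+\eta}\ge\tilde s(b_2)-8\eta t\ge p+16\eta t.\tag{3.4}$$

Let $v=f(x)-p|b_1-x|$. By (3.4), $f\ge v$ on $[x,b_1]$, and some $z\in B$ satisfies

$$f(z)\le f(x)-(p+16\eta t)|z-x|\le v-16\eta\lambda tw.$$

Hence $f(x')\le f(z)+t'|B|\le v$. So $f\ge f(x')$ on $[x,b_1]$, and flatness on $B$ covers the rest of $[x,x']$. This proves the first inequality in (3.3). The second follows from $p\ge2t$ and $|b_1-x|\ge\lambda w$. $\square$

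The threshold $t$ is lowered gradually, so that only a few recursive calls are made with a small tolerance.

**Algorithm 2: $\mathrm{CUT}(I,\tau)$**

Let $w=|I|$. Initially $B$ is undefined.

*Step 1.* If $w\le\tau$, return the two end points of $I$, the one with the smaller function value first.

*Step 2.* Let $I_0$ be the interval concentric with $I$ of length $w/16$. Get $(x,y)=\mathrm{CUT}(I_0,\tau/8)$. Let $e$ be the end point of $I$ that lies beyond $y$ as seen from $x$. Let $t$ be the least number of the form $2^i\tau/8$, $i=0,1,\dots$, with $t\ge w$.

*Step 3.* While $s(x,e)>8t$, make a *jump*: set, in this order,

$$B\leftarrow B(x,y,e,t),\qquad y\leftarrow x,\qquad x\leftarrow\mathrm{FLAT}(B,\lambda t),$$

and replace $e$ by the other end point of $I$.

*Step 4.* If $t=\tau/8$, return $(x,e)$. Otherwise set $t\leftarrow t/2$, set $x\leftarrow\mathrm{FLAT}(B,\lambda t)$ if $B$ is defined, and go to Step 3.

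### 3.2. CONVERGENCE

LEMMA 3.3. *Both algorithms terminate. The output of $\mathrm{CUT}(I,\tau)$ satisfies (3.2), and that of $\mathrm{FLAT}(I,\tau)$ is $\tau$-flat on $I$. Algorithm 2 makes at most 400 jumps for each value of $t$.*

*Proof.* We use induction on an integer $n$ with $|I|/\tau\le2^n$. Lemma 3.1(i) settles $n\le0$. The call in Step 2 of Algorithm 2 halves the ratio $|I|/\tau$. For $t=2^i\tau/8$, the calls in Steps 3 and 4 have ratio

$$\frac{|B|}{\lambda t}\le1536\cdot2^{-d-i}\,\frac w\tau\le2^{\,n+11-d-i}\le2^{n-1}.\tag{3.5}$$

The induction hypothesis therefore applies to all these calls.

Let $D$ be the interval $[x,y]$ obtained in Step 2, so that $|D|\ge\lambda w$. Whenever the test in Step 3 is made,

$$x,y,e\text{ lie in this order},\qquad D\subset[x,y],\qquad\sigma(x,y)\le t.\tag{3.6}$$

Before the first jump this holds because $t\ge\tau/8$. After a jump, and after any later recomputation of $x$ in Step 4, it holds by Lemma 3.2.

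Consider the first value of $t$, for which $t\ge w$. A jump requires $\sigma(x,e)>4t$, and consecutive jumps have opposite directions. Two jumps would give points of $I$ with $f'<-4t$ and $f'>4t$. This is impossible, since $f'$ varies by at most $w$ on $I$.

For a later value of $t$, let $x_0,e_0$ be the values of $x,e$ when Step 3 ended with threshold $2t$. Then

$$f\ge f(x_0)-16tw\quad\text{on }[x_0,e_0].\tag{3.7}$$

Step 4 raises $f(x)$ by at most $\lambda tw$, because $x_0\in B$ if $B$ is defined. Each jump lowers $f(x)$ by at least $2\lambda tw$. For odd $k$, the $k$th jump ends between $D$ and $e_0$, where (3.7) applies. Thus $(2k-1)\lambda\le16$ for such $k$, and there are at most 400 jumps.

On return, $\sigma(x,e)\le s(x,e)\le8t=\tau$. Also $D\subset[x,e]$, so $|x-e|\ge15w/32>w/3$. This proves (3.2). Each pass of Algorithm 1 then shortens $I$ by at least one third, and Lemma 3.1 shows that its output is $\tau$-flat on the original interval. $\square$

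THEOREM 3.4. (*Upper bound*). *There are absolute constants $d_0\ge12$ and $C$ such that, for $d\ge d_0$, $f\in\mathcal F$ and $\eta$-accurate left and right LLBF's, $\mathrm{FLAT}([0,1],\epsilon)$ finds an $\epsilon$-global minimizer with at most*

$$C\,d\,L^3\,d^{\,4L/d}\tag{3.8}$$

*evaluations. If the relative error is at most $2^{-11}\epsilon$, in particular if the LLBF's are perfect, $O(L^4)$ evaluations suffice.*

*Proof.* Let $T(n)$ and $H(n)$ be the largest numbers of evaluations made by FLAT and CUT when $|I|/\tau\le2^n$. Both are at most 2 for $n\le0$. For $n\ge1$, Lemma 3.3 and (3.5) give

$$H(n)\le H(n-1)+401\sum_{i=0}^{n+3}\big(d+T(n+11-d-i)\big).\tag{3.9}$$

Two passes of Algorithm 1 more than halve $I$, so

$$T(n)\le T(n-1)+2H(n).\tag{3.10}$$

Let $\gamma=d^{4/d}$ and $\rho=\sum_{i\ge0}\gamma^{-i}$. We prove by induction that $T(n)\le M\gamma^n$ for $0\le n\le L$, with $M\ge2$ to be chosen. By the induction hypothesis, $T(m)\le2+M\gamma^m$ for every integer $m<n$. Summing (3.9), and then (3.10), we obtain

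$$T(n)\le C_1dL^3+802\,\rho^3\gamma^{11-d}M\gamma^n\tag{3.11}$$

with an absolute constant $C_1\ge1$.

Now $\gamma^{-d}=d^{-4}$. As $d\to\infty$, we have $\gamma\to1$ and $\rho\sim d/(4\ln d)$. Hence $802\rho^3\gamma^{11-d}\le1/2$ for all $d$ beyond some $d_0$. The choice $M=2C_1dL^3$ completes the induction and gives (3.8).

For the last statement, run the algorithm with $d=L+11$. Every value of $T$ in (3.9) is then at most 2, so $T(L)=O(dL^3)=O(L^4)$. $\square$

## 4. Lower Bounds

We use a resisting oracle in the sense of Nemirovsky and Yudin [8], building the function while the algorithm runs. Each requested point is placed on a hill whose own slopes hide the lower ground beyond it. When requests crowd together, their hills are merged into a wider and lower one. We show that wide hills take many requests to form, and that later hills change the earlier slopes only slightly.

### 4.1. CONSTRUCTION OF THE FUNCTIONS

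Fix an integer $J\ge1$ and a small constant $\kappa>0$, and put

$$u_j=100^{\,j-J},\qquad Y_j=\kappa u_0^2\,2^{-j},\qquad\theta=d^{1/(2d)}.\tag{4.1}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-20,20]$ and 0 outside $(-21,21)$. A $C^\infty$ profile $\varphi:\mathbb R\to[1/2,1]$ will be chosen in Sections 4.3 and 4.4.

A *hill* $P$ of *order* $j$ and center $c$ has the support, cutoff and height

$$S_P=[c-21u_j,\;c+21u_j],\qquad\chi_P(x)=\chi\Big(\frac{x-c}{u_j}\Big),\qquad h_P(x)=Y_j\,\varphi\Big(\frac{x-c}{u_j}\Big).\tag{4.2}$$

Consider a finite family of hills of orders less than $J$, in which hills of equal order have disjoint supports. Its *landscape* is the function $g_0$ defined by

$$g_J=0,\qquad g_j=g_{j+1}+\sum_{P\text{ of order }j}\chi_P\,(h_P-g_{j+1}).\tag{4.3}$$

LEMMA 4.1. (i) *The landscape is nonnegative, and adding hills does not decrease it.*

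(ii) *If $\chi_P(x)=1$ for a member $P$, then $g_0(x)$ does not depend on the hills of higher order than $P$. Moreover $g_0(x)\ge h_P(x)$, with equality if all cutoffs of lower order vanish at $x$.*

(iii) *For $\kappa$ small enough, depending only on $\chi$ and $\varphi$, we have $|g_0'|\le1$ and $|g_0''|\le1$.*

*Proof.* On the support of a hill $P$ of order $j$, $g_j=(1-\chi_P)g_{j+1}+\chi_Ph_P$, and $Y_{j+1}\le h_P\le Y_j$. Downward induction gives $0\le g_{j+1}\le g_j\le Y_j$. Also $g_j(x)$ is a nondecreasing function of $g_{j+1}(x)$, and it equals $h_P(x)$ when $\chi_P(x)=1$. This proves (i) and (ii).

In the supremum norm, with constants depending only on $\chi$ and $\varphi$,

$$\|g_j'\|\le\|g_{j+1}'\|+O(Y_j/u_j),\qquad\|g_j''\|\le\|g_{j+1}''\|+O\big(Y_j/u_j^2+\|g_{j+1}'\|/u_j\big).$$

Summing the geometric series gives $\|g_j'\|=O(Y_j/u_j)$, and then $\|g_0''\|=O(Y_0/u_0^2)=O(\kappa)$. $\square$

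We fix $\kappa$ as in (iii), so that every landscape, restricted to $[0,1]$, belongs to $\mathcal F$.

### 4.2. THE ANSWERING PROCEDURE

We maintain a family $\mathcal P$ of hills and a set of *active* hills, both initially empty. An active hill $P$ of order $j$ and center $c$ has a *weight* and a *core*

$$K_P=[c-r,\;c+r],\qquad u_j\le r\le2u_j.$$

Two distinct active hills $P$ and $Q$, of orders $j$ and $i\le j$, are in *conflict* if

$$\operatorname{dist}(S_Q,K_P)<\min\{150u_i/\eta,\;30u_j\}.\tag{4.4}$$

When $i=j$, either hill may play the role of $P$.

**Algorithm 3: Answer to the $k$th request $(a,b)$**

*Step 1.* Create an active hill of order 0 with center $a$, core radius $u_0$ and weight 1.

*Step 2.* While there is a conflict (4.4), do the following. Deactivate $Q$, add its weight to that of $P$, and enlarge the radius $r$ of $K_P$ as little as possible so that $S_Q\subset K_P$. If now $r>2u_j$, deactivate $P$ too, and create an active hill of order $j+1$ with the same center and weight as $P$ and with core radius $u_{j+1}$.

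*Step 3.* Add to $\mathcal P$ all active hills not yet in it. Let $f_k$ be the landscape of $\mathcal P$. Return $f_k(a)$ and the perfect LLBF of $f_k$ over $[a,b]$.

Step 2 ends because each pass reduces the number of active hills. Hills are never removed from $\mathcal P$. A hill created and deactivated during the same request never enters it.

LEMMA 4.2. (i) *Once a hill has been deactivated, its support always lies in the core of an active hill of higher order.*

(ii) *An active hill of order $j$ has weight at least $\theta^j$.*

*Proof.* By (4.4), one pass of Step 2 increases $r$ by at most

$$\min\{150u_i/\eta,\;30u_j\}+42u_i\le\min\{200u_i/\eta,\;72u_j\}.\tag{4.5}$$

The enlarged radius is thus at most $74u_j<u_{j+1}$. If $P$ is replaced, the new core therefore contains both $S_P$ and $S_Q$. If $i=j$, the enlarged radius is at least $21u_j$, so $P$ is replaced. Since the core of an active hill never shrinks, (i) follows by induction on the passes.

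For (ii), we show that an active hill of order $j$ and core radius $r$ has weight at least

$$\theta^j\big(1+(\theta-1)(r/u_j-1)\big).\tag{4.6}$$

This holds for the hill created in Step 1. At $r=2u_j$, expression (4.6) equals $\theta^{j+1}$, which is what a replacement hill needs. By (4.5), it is enough to show that the added weight, at least $\theta^i$, pays for an increase of $r/u_j$ by $\min\{1,200u_i/(\eta u_j)\}$. With $n=j-i$, this means

$$(\theta-1)\,\theta^n\min\{1,\;200\cdot2^d\cdot100^{-n}\}\le1.\tag{4.7}$$

We have $\theta^d=\sqrt d$ and $\theta-1\le(\ln d)/d\le1/\sqrt d$, so (4.7) holds for $n\le d$. Since $d\ge2$, we have $200\cdot2^d\le100^d$. For $n>d$, the left side is therefore at most $(\theta/100)^{n-d}\le1$. $\square$

From now on, suppose that fewer than $\theta^J$ requests are made. The active weights add up to the number of requests, so all orders are less than $J$. By *time $k$* we mean the end of the $k$th request. There are no conflicts at such a time, which gives two properties.

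**(A)** The core of an active hill is disjoint from the support of every other active hill of the same or lower order.

**(B)** Every connected component of the union of the supports of active hills of order at most $i$ has length at most $50u_i$.

To see (B), note that the supports of active hills of order $i$ have length $42u_i$ and, by (4.4), are at least $10u_i$ apart. By induction, the components formed by lower orders have length at most $u_i/2$. They cannot join two supports of order $i$, and they lengthen one by at most $u_i$.

By the same separation, (A) and Lemma 4.2(i), a hill entering $\mathcal P$ has support disjoint from those of all other members of its order. Hence $f_k$ is well defined. Let $f$ be the final landscape. Lemma 4.1(i) gives $f_k\le f$.

LEMMA 4.3. *Let $P$ be active at time $k$, and let $\chi_P(x)=1$. If at time $k+1$ either $P$ is inactive or $x\in K_P$, then $f(x)=f_k(x)$. In particular, $f=f_k$ on every core present at time $k$.*

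*Proof.* At each time after $k$, the point $x$ lies in the core of an active hill that is either $P$ or of higher order than $P$. A hill entering $\mathcal P$ at that time is active. If its order is at most that of $P$, its support misses $x$ by (A). Otherwise it does not affect the value at $x$, by Lemma 4.1(ii). $\square$

The next lemma says that enough of the slope of a hill survives all later changes.

LEMMA 4.4. *Let $P$, of order $j$ and center $c$, be active at time $k$, and let $e$ be an end point of its core at that time. Let $x$ satisfy $e\in[c,x]$ and $|x-c|\le20u_j$. Then there is $x'\in[e,x]$ with*

$$f(x')=h_P(x'),\qquad|x'-e|\ge\frac{|x-e|}{1+\eta}.\tag{4.8}$$

*Proof.* Consider the last time $l\ge k$ at which $P$ is active and $x$ is not interior to $K_P$. All cores and active hills below refer to time $l$. Let $e'\in[e,x]$ be the end point of $K_P$ on the side of $x$.

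If no active hill of order less than $j$ has $x$ in its support, take $x'=x$. Otherwise let $U$ be the component containing $x$ of the union of the supports of these hills. Let $Q$ be a hill of the highest order $i$ among those forming $U$. By (A), $U$ misses $K_P$. Take for $x'$ the end point of $U$ nearer to $e'$. By (B),

$$\operatorname{dist}(S_Q,K_P)\le|x-e'|+50u_i<30u_j.$$

As there is no conflict, this distance is at least $150u_i/\eta$. Hence $|x-e'|\ge100u_i/\eta$, and

$$|x-x'|\le50u_i\le\tfrac12\eta\,|x-e|.$$

This gives the inequality in (4.8), since $1-\eta/2\ge1/(1+\eta)$.

In both cases, the cutoffs of all active hills of order less than $j$ vanish at $x'$. An inactive hill has its support in the core of some active hill $R$, and $x'$ is not interior to that core. Indeed, this is clear if $R=P$ or if $R$ has order less than $j$. In the remaining case $K_R$ misses $S_P$, by (A). So all cutoffs of order less than $j$ vanish at $x'$, and $f_l(x')=h_P(x')$ by Lemma 4.1(ii).

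If $l$ is the final time, we are done. Otherwise, at time $l+1$, either $P$ is inactive or its core contains $x$ and hence $x'$. Lemma 4.3 then gives $f(x')=f_l(x')$. $\square$

### 4.3. IMPERFECT LEFT AND RIGHT LLBF'S

THEOREM 4.5. (*Lower bound*). *There is an absolute constant $L_0$ such that, for $L\ge L_0$ and $d\ge2$,*

$$N(\epsilon,\eta)\ge d^{\,L/(30d)}-1.\tag{4.9}$$

*Proof.* Choose $\varphi$ even, nonincreasing on $[0,\infty)$ and convex on $[1,\infty)$, with $\varphi(2)\ge3/4$ and $\varphi(4)=1/2$. For example, smooth the corners of $\max\{1/2,\min\{1,\,1.1-|x|/6\}\}$.

*1. Every answer is $\eta$-accurate for the final function $f$.*

Let $(a,b)$ be the $k$th request. By Step 1 of Algorithm 3 and Lemma 4.2(i), at time $k$ the point $a$ lies in the core $K_P$ of an active hill $P$, say of order $j$ and center $c$. Let $\sigma$ and $\sigma_k$ be the values of (2.1) for $f$ and $f_k$. Since $f=f_k$ on $K_P$ and $f\ge f_k$ everywhere, the returned function value is correct and $\sigma\le\sigma_k$. If $b\in K_P$, then $\sigma=\sigma_k$.

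Otherwise let $e$ be the end point of $K_P$ on the side of $b$. We have

$$f(a)\ge h_P(a)\ge h_P(e)\ge\tfrac34Y_j.\tag{4.10}$$

For $x\in(e,b]$ with $|x-c|\le20u_j$, take $x'$ from Lemma 4.4. Since $h_P$ is convex on $[e,x]$ and does not increase from $e$ to $x$,

$$0\le h_P(e)-h_P(x)\le(1+\eta)\big(h_P(e)-h_P(x')\big).$$

Together with (4.10), this gives

$$0\le f(a)-h_P(x)\le(1+\eta)\big(f(a)-f(x')\big)\le(1+\eta)\,\sigma\,|x'-a|.$$

Hence $\sigma\ge0$, and

$$\frac{f(a)-f_k(x)}{|x-a|}\le\frac{f(a)-h_P(x)}{|x-a|}\le(1+\eta)\sigma.\tag{4.11}$$

Next let $x\in(e,b]$ with $|x-c|>20u_j$. Apply (4.11) to the point of $(e,b]$ at distance $4u_j$ from $c$. There $h_P=Y_j/2\le\frac23f(a)$, and the distance from $a$ is at most $6u_j$. Since $f_k\ge0$ and $|x-a|\ge18u_j$,

$$\frac{f(a)-f_k(x)}{|x-a|}\le\frac{f(a)}{18u_j}\le(1+\eta)\sigma.\tag{4.12}$$

On $(a,e]$ the two functions agree. Thus $\sigma\le\sigma_k\le(1+\eta)\sigma$, which is (2.2).

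*2. Fewer than $\theta^J-1$ evaluations do not suffice.*

Take $J=\lceil L/15\rceil$. Since $20000<2^{15}$, we have $Y_J=\kappa\cdot20000^{-J}>\epsilon$ for large $L$.

Suppose that an algorithm always stops within $q<\theta^J-1$ evaluations. Answer its requests by Algorithm 3. By part 1, any $q$ or fewer such answers are valid for a function in $\mathcal F$, so the algorithm stops with some output $\bar x$. Make one more request with matching point $\bar x$, and let $f$ be the resulting landscape. By part 1 again, all the answers are valid for $f$.

The point $\bar x$ lies in the core of a hill of order less than $J$, so $f(\bar x)\ge Y_J>\epsilon$. By (B), the components of the union of all active supports have length at most $50u_{J-1}=1/2$. They therefore do not cover $[0,1]$, and by Lemma 4.2(i) they contain all the other supports. Hence $\min_{[0,1]}f=0$, and the output is wrong. Since $\theta^J\ge d^{L/(30d)}$, this proves (4.9). $\square$

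### 4.4. PERFECT LEFT LLBF'S

If the algorithm looks in one direction only, the same procedure needs no error at all.

THEOREM 4.6. (*One end point is not enough*). *For all sufficiently large $L$, a deterministic algorithm that finds an $\epsilon$-global minimizer of every $f\in\mathcal F$ from perfect left LLBF's alone needs at least $\epsilon^{-1/60}-1$ evaluations in the worst case.*

*Proof.* Use Algorithm 3 with $d=2$, so that $\theta=2^{1/4}$. Obtain $\varphi$ by smoothing the corners of $\max\{1/2,\min\{1,\,3/4-x/12\}\}$, so that it is convex on $[-2,\infty)$ and has slope $-1/12$ on $[1,2]$. We show that every answer is perfect for $f$. Part 2 of the preceding proof then gives the result.

Let $(a,b)$, $a<b$, be the $k$th request. Let $P,j,c$ be as before, and let $e$ be the right end point of $K_P$. Since $f=f_k$ on $K_P$, we may assume that $b>e$.

Let $\ell$ be the tangent of $h_P$ at $e$. It lies below $h_P$ on $[c-2u_j,\,c+20u_j]$ and is negative to the right of this interval. Therefore

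$$f\ge f_k\ge\ell\quad\text{on }[c-2u_j,\infty).\tag{4.13}$$

All three functions agree at $e$, by Lemma 4.4 with $x=e$.

If $a<e$, the line through $(a,f(a))$ and $(e,f(e))$ lies on or below $\ell$ to the right of $e$. Thus $\sigma(a,b)=\sigma(a,e)$ for both $f$ and $f_k$, and these functions agree on $[a,e]$. If $a=e$, then by (4.13) $\ell$ is tangent to both functions at $a$, and it is the perfect LLBF of both. $\square$

Both lower bounds remain valid if an evaluation also returns derivatives of $f$ at $a$, of any order. Indeed, $f$ and $f_k$ are smooth and agree on a core containing $a$.

## 5. Comparison of the Bounds

THEOREM 5.1. (*Complexity of imperfect LLBF's*). *There are positive absolute constants $c_1$, $c_2$ and $L_1$ such that, for $L\ge L_1$ and $2\le d\le L$,*

$$d^{\,c_1L/d}\le N(2^{-L},2^{-d})\le d^{\,c_2L/d}.\tag{5.1}$$

*Proof.* For $L\ge4$ and $2\le d\le L$, we have $(\ln d)/d\ge(\ln L)/L$, that is, $d^{L/d}\ge L$. For large $L$, the right side of (4.9) is therefore at least $d^{L/(60d)}$, and (3.8) is at most $d^{9L/d}$. For $d<d_0$, (2.4) gives $N\le2^L\le d^{\,d_0L/d}$. $\square$

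Since $d^{L/d}=\epsilon^{-(\log d)/d}$, this is (1.1).

COROLLARY 5.2. *Let $d=d(L)\ge2$ and $L\to\infty$. Then $N(2^{-L},2^{-d})$ is bounded by a fixed power of $L$ if and only if $d/L$ is bounded away from zero.*

*Proof.* By monotonicity, we may assume that $d\le L$. By (5.1), $\log N/\log L$ is of the order of $(L\log d)/(d\log L)$. This quantity is at most $L/d$. It is at least $L/(2d)$ if $d\ge\sqrt L$, and at least $\sqrt L/\log L$ otherwise. $\square$

*Table I.* Worst-case number of evaluations for deterministic algorithms on $\mathcal F$, for small $\epsilon=2^{-L}$

| Information | Evaluations | Source |
|---|---|---|
| Values and derivatives at points | $\Theta(\epsilon^{-1/2})$ | [8] |
| Perfect left LLBF's only | at least $\epsilon^{-1/60}-1$ | Theorem 4.6 |
| Left and right, fixed $0<\eta\le1/4$ | $\epsilon^{-\Theta(\log\log(1/\eta)/\log(1/\eta))}$ | Theorem 5.1 |
| Left and right, $\eta=2^{-\lceil\sqrt L\rceil}$ | $2^{\Theta(\sqrt L\log L)}$ | Theorem 5.1 |
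| Left and right, $\eta\le2^{-11}\epsilon$ | $O(L^4)$ | Theorem 3.4 |

## 6. Discussion

For deterministic algorithms on $\mathcal F$, we have determined the number of $\eta$-accurate LLBF's needed, for $\epsilon\le\eta\le1/4$, up to a constant factor in the exponent. The end tangents of the convex envelope, which motivate the algorithm of [12], reduce this number from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$. That reduction requires both left and right LLBF's, and it requires a number of accurate digits proportional to $\log(1/\epsilon)$. Our algorithm achieves it by requesting LLBF's across subregions already cleared, whereas the algorithm of [12] requests them only over the remaining subregions.

These are worst-case statements about the number of evaluations. We have not counted the cost of constructing an LLBF, and we do not claim that the rules for factorable functions in [12] satisfy (2.2). Theorem 4.5 allows arbitrary errors within (2.2), so it does not cover errors that follow a rule known to the algorithm. Neither lower bound covers linear bounding functions of $f'$, which are used in the local phase of [12]. The constants have not been optimized. The best constant in the exponent of (5.1), and the effect of randomization, remain open.
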